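\documentclass[10pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Tor}{\mathbb T^d}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bT}{\boldsymbol T}
\newcommand{\eps}{\varepsilon}
\newcommand{\rpre}{r_{\mathrm{pre}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hr}{hr}

\begin{document}

\title[$\mathcal H$-inverses for translation-invariant kernels]{$\mathcal H$-inverses for positive definite translation-invariant kernels: up to logarithms, the grid is the worst case}
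\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a positive definite $d$-level Toeplitz matrix and its inverse can be approximated, with polynomially small error, by $\mathcal H$-matrices of block rank $r$. We prove that the inverse of every principal submatrix can then be approximated as well. For fixed $d$, the rank grows only by a factor that is polylogarithmic in the size, the condition number and the inverse accuracy. Up to such factors, the worst-case rank equals the block rank of the matrix itself plus a covering number read off from its symbol. For H\"older continuous positive definite kernels, polylogarithmic ranks on all scattered point sets are therefore equivalent to a test on regular grids.

As an application, every asymptotically smooth radial basis function that is conditionally positive definite on $\R^{d+1}$ has $\mathcal H$-inverses on arbitrary point sets in a cube of $\R^d$. The ranks are polylogarithmic in the number $N$ of points, the inverse separation distance, the norm of the inverse and the inverse accuracy. For $d\ge2$, positive definiteness on $\R^d$ is not enough: we give an explicit example whose inverse on the regular grid needs a rank that grows like a power of $N$.
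\end{abstract}

\maketitle

\section{Introduction}

Interpolation with radial basis functions (RBFs), kriging and kernel regression all lead to dense matrices $(\phi(x-y))_{x,y\in X}$, where $X\subseteq\R^d$ is a set of scattered points \cite{Wen}. If $\phi$ is asymptotically smooth, blocks belonging to well-separated clusters have small numerical rank, and the matrix can be stored as an $\mathcal H$-matrix \cite{Hac}. Direct solvers and preconditioners in this format need more: the inverse and the Schur complements must be compressible too. This paper addresses the question for which kernels that is the case.

Angleitner, Faustmann and Melenk \cite{AFM} gave a positive answer for fundamental solutions of operators $\sum_l\sigma_l(-\Delta)^l$ with $\sigma_l\ge0$, which include the polyharmonic splines. For polynomially separated points, they obtained an error of order $\exp(-\sigma r^{1/(d+1)})$ at block rank $r$, up to a power of $N$. Like the earlier results on finite element matrices \cite{BH,FMP} and the fractional Laplacian \cite{KM}, their proof rests on an elliptic differential equation. So do the sparse Cholesky factorizations of \cite{SSO,SKO}, which are proved for Green's functions of integer order and observed to work for other kernels. The pseudodifferential calculus explains compressibility for kernels with classical symbols \cite{HMSS,HKM}. General decay theorems for inverses \cite{DMS,Jaf} need no equation, but their constants deteriorate with a power of the condition number, which is large for kernel matrices. We know of no earlier condition that is both necessary and sufficient.

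We give such a condition for positive definite translation-invariant kernels, and draw two conclusions for RBFs. In the following summary, logarithms refer to the size, the separation distance, the conditioning and the accuracy.
\begin{enumerate}
\item \emph{The grid is the worst case} (Theorem~\ref{main}). Let $\bT$ be any positive definite Toeplitz matrix on a cubic grid. Up to logarithmic factors and a polynomial change of the accuracy, the largest block rank needed for the inverse of a principal submatrix is the sum of the block ranks needed for $\bT$ and $\bT^{-1}$. In this sum, the second term can be replaced by the number of frequency cells in which the logarithm of the symbol is steep. No radial symmetry, smoothness or differential equation is assumed. Corollary~\ref{kernels} carries the criterion over to points off the grid for H\"older continuous kernels.
\item \emph{One extra dimension suffices} (Theorem~\ref{radial}). If an asymptotically smooth RBF is conditionally positive definite on $\R^{d+1}$, then its inverses on all point sets in a cube of $\R^d$ have polylogarithmic block rank.
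\item \emph{The extra dimension cannot be dropped} (Theorem~\ref{example}). For $d\ge2$ and every integer $k>d/2$, there is an asymptotically smooth positive definite RBF on $\R^d$ with polynomially conditioned grid matrices whose inverses need block rank $N^{\frac{d-1}{d}\frac{k}{k+1}}$, up to logarithms.
\end{enumerate}
These are approximation results; we do not analyze $\mathcal H$-matrix arithmetic. The powers of the logarithms are not optimized, and for the kernels of \cite{AFM} they are larger than the power obtained there.

The upper bound uses the iteration over nested boxes from \cite{BH,AFM}. In place of the differential equation, we estimate the commutator of the matrix with a cut-off function, a device familiar from \cite{CT,Jaf}. Our estimate is in the energy norm and holds on a subspace of small codimension. In this form it passes to all principal submatrices. For the lower bound, we show that a steep symbol has complex zeros, that these produce plane wave solutions, and that a preconditioner must reproduce each such wave. Almost orthogonality of waves also underlies the Helmholtz lower bounds of \cite{EZ}. Slow relative variation of the spectral density was put forward by Stein \cite{Ste} as the key to a different property, the screening effect in kriging. Our criterion is a quantitative relative of his.

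Section~\ref{Sec2} contains the definitions and results. Section~\ref{Sec3} proves the characterization and the positive result for RBFs, and Section~\ref{Sec4} treats the example.

We use the following notation. Matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\bM_X$ is the principal submatrix with index set $X$. Points serve as their own indices. We write $Q(z,R):=\{x:|x-z|_\infty\le R\}$ and $Q_R:=Q(0,R)$. On $\Tor:=(\R/2\pi\Z)^d$, distances are periodic and the measure has total mass one. For $u\in\ell^2(\Z^d)$ we set $\hat u(\xi):=\sum_xu(x)e^{-i\xi\cdot x}$, and we use the analogous normalization on $\R^d$. For bounded $f$ on $\Tor$, the convolution operator $\bT_f$ is defined by $\widehat{\bT_fu}=f\hat u$. Constants $C,c>0$ may change from line to line and depend only on $d$ unless stated otherwise.

\section{Main results}\label{Sec2}

\subsection{The interpolation problem}

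Let $\phi:\R^d\to\R$ be continuous and even. Let $X\subseteq Q_1$ consist of $N$ points, and let $h_{\min}$ be the smallest distance between two of them in the maximum norm. Put $\bA:=(\phi(x-y))_{x,y\in X}$. Let $\bB\in\R^{N_{\min}\times N}$ contain the values on $X$ of a basis of some polynomial space, and let $\mu\ge0$ be a regularization parameter. Interpolation is the case $\mu=0$. Whenever the inverse exists, we write
\begin{equation}\label{system}
\begin{pmatrix}\bA+\mu\bI&\bB^T\\ \bB&\boldsymbol 0\end{pmatrix}^{-1}
=\begin{pmatrix}\bS_{11}&\bS_{12}\\ \bS_{21}&\bS_{22}\end{pmatrix}.
\end{equation}
We allow $N_{\min}=0$, in which case $\bS_{11}=(\bA+\mu\bI)^{-1}$. The function $\phi$ is \emph{positive definite} if its matrices on all finite point sets are positive semidefinite. It is \emph{conditionally positive definite} if this holds on the vectors that annihilate all polynomials below some fixed degree.

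\subsection{Hierarchical matrices}

It is convenient to measure ranks without fixing a block partition.

\begin{definition}
Let $\rank_\eps(\bM)$ be the number of singular values of $\bM$ that exceed $\eps$. If $\bM$ is indexed by a finite set $X\subseteq\R^d$, its \emph{separated block} for the cube $Q(z,R)$ is $\bM|_{I\times J}$, where
\[
I=X\cap Q(z,R),\qquad J=X\setminus Q(z,2R).
\]
The \emph{hierarchical rank} $\hr_\eps(\bM)$ is the maximum of $\rank_\eps$ over all separated blocks.
\end{definition}

This agrees with the usual notion up to a logarithm. A block with $\operatorname{diam}I\le\sigma_{\rm adm}\operatorname{dist}(I,J)$ splits into boundedly many submatrices of separated blocks; see Lemma~\ref{ranks}(2). Hence, for a sparse hierarchical block partition as in \cite[Section~2.4]{AFM}, blockwise truncation gives an $\mathcal H$-matrix with block rank $O(\hr_\eps(\bM))$ and error $O(\eps\ln N)$. Conversely, in the standard partition of a regular grid, a separated block meets $O(1)$ blocks on each level. An $\mathcal H$-matrix of block rank $r\ge1$ therefore has $\hr_0=O(r\ln N)$.

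For lower bounds we use a weak notion of approximate inverse. The constant $c_0=c_0(d)\in(0,1)$ is fixed after Lemma~\ref{ingham}.

\begin{definition}
The \emph{preconditioning rank} $\rpre(\bA)$ of an invertible matrix is the least $r$ with the following property. For every cube, there is a matrix $\bM$ with $\|\bI-\bM\bA\|\le c_0$ whose separated block for this cube has rank at most $r$.
\end{definition}

Every $\bM$ with $\|\bI-\bM\bA\|\le c_0$ has $\hr_0(\bM)\ge\rpre(\bA)$. Truncating one block of $\bA^{-1}$ shows that
\begin{equation}\label{pre}
\rpre(\bA)\le\hr_\eps(\bA^{-1})\qquad\text{if }\eps\|\bA\|\le c_0 .
\end{equation}

\subsection{The symbol}

Let $\beta$ be the function $\exp(-1/(1-4s^2))$ on $(-\frac12,\frac12)$, extended by zero and normalized to have integral one. For $a\ge\delta>0$, let $\chi_{a,\delta}$ be the convolution of the indicator function of $Q_{a+\delta/2}$ with $\delta^{-d}\prod_i\beta(x_i/\delta)$. It takes values in $[0,1]$, equals $1$ on $Q_a$ and vanishes outside $Q_{a+\delta}$. We abbreviate $\omega_R:=\chi_{R,R}=\omega_1(\cdot/R)$.

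\begin{definition}
Let $n\in\mathbb N$ and $G:=Q_n\cap\Z^d$, and let $\bT=(t(x-y))_{x,y\in G}$ be a real symmetric Toeplitz matrix. For $R\le n$, set
\[
f_R(\xi):=\sum_xt(x)\,\omega_R(x)\,e^{-i\xi\cdot x}.
\]
The \emph{symbol} of $\bT$ is $f:=f_{n/8}$. For $\rho\ge1$, the \emph{steep set} of $f$, or of any real $C^1$-function on $\Tor$, is
\[
E_\rho(f):=\{\xi\in\Tor:\ |\nabla f(\xi)|\ge\rho f(\xi)\}.
\]
We denote by $\nu(\bT)$ the least $m$ such that, for every $\rho\in[1,n]$, the set $E_\rho(f)$ can be covered by $m$ cubes of side $1/\rho$.
\end{definition}

For example, a symbol that behaves like $|\xi|^2$ is steep only in a ball of radius $O(1/\rho)$, so that $\nu=O(1)$. One that behaves like $\xi_1^2$ is steep in a slab, and $\nu$ is of order $n^{d-1}$.

\subsection{The main result}

A single parameter $L$ bounds the logarithms of the size, the condition number and the inverse accuracy.

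\begin{theorem}\label{main}
There are constants $C,K\ge1$, depending only on $d$, with the following property. Let $L\ge K$ and $n\le e^L$. Let $\bT$ be a real symmetric Toeplitz matrix on $G$ with spectrum in $[e^{-L},e^L]$, and put
\[
r_0:=1+\hr_{\exp(-KL)}(\bT),\qquad r_{\max}:=\max_{X\subseteq G}\ \hr_{\exp(-2L)}\big((\bT_X)^{-1}\big).
\]
Then
\begin{equation}\label{three}
\rpre(\bT)\le r_{\max},\qquad r_{\max}\le L^C\big(r_0+\nu(\bT)\big),\qquad \nu(\bT)\le L^C\big(r_0+\rpre(\bT)\big).
\end{equation}
In particular, the numbers $r_0+r_{\max}$, $\ r_0+\hr_{\exp(-2L)}(\bT^{-1})$, $\ r_0+\rpre(\bT)$ and $r_0+\nu(\bT)$ agree up to a fixed power of $L$.
\end{theorem}

Thus, if $\bT$ is compressible, a low-rank preconditioner of fixed accuracy on the full grid implies accurate $\mathcal H$-inverses on all subsets. We add three remarks.

First, the term $r_0$ is unavoidable. By Lemma~\ref{ranks}(4), a rank bound for all $(\bT_X)^{-1}$ at accuracy $\eps$ implies the same bound for $\bT$ at accuracy $e^{2L}\eps$. It also implies it for all Schur complements of all $\bT_X$, which is the property needed for $\mathcal H$-Cholesky factors \cite{Beb}.

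Second, $\nu(\bT+\bT')\le\nu(\bT)+\nu(\bT')$ by definition. Under the assumptions of the theorem, the property that a matrix and its inverse are both compressible is therefore preserved under sums.

Third, the conclusion fails for general positive definite matrices if $d\ge2$. Place two unknowns at each node, let $\boldsymbol D$ be the backward difference in the first coordinate, and let $\boldsymbol U=\left(\begin{smallmatrix}\bI&n\boldsymbol D\\ \boldsymbol 0&\bI\end{smallmatrix}\right)$. Both $\boldsymbol U^T\boldsymbol U$ and its inverse couple only neighboring nodes. The principal submatrix $\bI+n^2\boldsymbol D^T\boldsymbol D$, however, discretizes $1-\partial_1^2$ on each grid line separately, so its inverse needs rank of order $n^{d-1}$.

We now leave the grid. For a kernel $\phi$, put $\bT_n:=(\phi((x-y)/n))_{x,y\in G}$.

\begin{corollary}\label{kernels}
Let $\phi:\R^d\to\R$ be positive definite and H\"older continuous. The following statements are equivalent, where the constants may depend on $\phi$.
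\begin{enumerate}
\item For all finite $X\subseteq Q_1$, all $\eps>0$ and all $\mu\in[0,1]$ for which $\bS:=(\bA+\mu\bI)^{-1}$ exists,
\[
\hr_\eps(\bS)\le C\ln^C\big(8+N+h_{\min}^{-1}+\|\bS\|+\eps^{-1}\big).
\]
\item For all $n$ and $\mu\in(0,1]$, we have $\hr_\mu(\bT_n)+\rpre(\bT_n+\mu\bI)\le C\ln^C(8+n/\mu)$.
\item For all $n$ and $\mu\in(0,1]$, we have $\hr_\mu(\bT_n)+\nu(\bT_n+\mu\bI)\le C\ln^C(8+n/\mu)$.
\end{enumerate}
\end{corollary}

\subsection{Radial basis functions}

\begin{definition}\label{smooth}
A function $\varphi\in C[0,\infty)\cap C^\infty(0,\infty)$ is \emph{asymptotically smooth} if there are $C_\varphi,\sigma\ge1$, $\gamma\in(0,1]$ and $q\ge0$ such that
\[
|\varphi^{(j)}(r)|\le C_\varphi\,\sigma^j\,j!\;r^{\gamma-j}(1+r)^q\qquad(j\ge1,\ r>0).
\]
\end{definition}

By Taylor expansion and Cauchy's estimates, this is equivalent to the existence of a holomorphic extension to a sector around $(0,\infty)$ on which
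\begin{equation}\label{sector}
|\varphi(r)-\varphi(0)|\le CC_\varphi|r|^\gamma(1+|r|)^q .
\end{equation}
For $\phi=\varphi(|\cdot|)$, piecewise Taylor expansion in the row variable gives the classical bound \cite[Chapter~4]{Hac}
\begin{equation}\label{forward}
\hr_\eps(\bA)\le C\ln^d(2+C_\varphi/\eps).
\end{equation}
In both estimates, $C=C(d,\sigma,\gamma,q)$.

\begin{theorem}\label{radial}
Let $\varphi$ be asymptotically smooth, and let $\varphi(|\cdot|)$ be conditionally positive definite on $\R^{d+1}$. Let $X\subseteq Q_1\subseteq\R^d$ be finite, let $\mu\ge0$, and assume that the inverse \eqref{system} exists for $\phi=\varphi(|\cdot|)$. Then, for all $\eps>0$ and with $C=C(d,\sigma,\gamma,q)$,
\[
\hr_\eps(\bS_{11})\le(1+N_{\min})\ln^C\big(8+N+C_\varphi+\mu+h_{\min}^{-1}+\|\bS_{11}\|+\eps^{-1}\big).
\]
\end{theorem}

With the appropriate signs, the theorem covers polyharmonic splines and Mat\'ern functions of all real orders, multiquadrics, inverse multiquadrics and Gaussians. It also covers kernels that are positive definite only in low dimensions, such as $e^{-r}\cos(ar)$ for $0<a\le\tan(\pi/(2d+2))$. A shape parameter changes only $C_\varphi$, and so enters logarithmically.

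For splines with their usual polynomial space and for Mat\'ern functions, $\|\bS_{11}\|$ is bounded by a power of $h_{\min}^{-1}$ \cite[Chapter~12]{Wen}. For a fixed Gaussian or multiquadric with $\mu=0$, by contrast, $\ln\|\bS_{11}\|$ grows like a power of $N$. For these kernels, the bound is useful when the shape parameter is scaled with the points or the system is regularized.

\begin{theorem}\label{example}
Let $d\ge2$, let $k>d/2$ be an integer, and define $\phi$ on $\R^d$ by
\[
\hat\phi(\xi)=w^{-k}\big(\sin^2(\ln w)+w^{-1}\big),\qquad w:=1+|\xi|^2 .
\]
Then $\phi$ is radial, positive definite and asymptotically smooth, and the condition number of $\bT_n$ is at most $Cn^{2k+2}$. Put $N=(2n+1)^d$ and $\theta=\frac{d-1}{d}\cdot\frac{k}{k+1}$. For all large $n$ and all $\eps\in(0,1)$,
\[
\rpre(\bT_n)\ge\frac{N^\theta}{\ln^CN},\qquad
\max_{X\subseteq G}\ \hr_\eps\big(((\bT_n)_X)^{-1}\big)\le N^\theta\ln^C(N/\eps),
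\]
where $C=C(d,k)$.
\end{theorem}

The native space of this kernel lies between $H^{k+1}(\R^d)$ and $H^k(\R^d)$, and its matrices satisfy \eqref{forward}. Nevertheless, by \eqref{pre}, no $\mathcal H$-matrix of polylogarithmic rank approximates $\bT_n^{-1}$ with error $c/N$.

\section{Proof of main results}\label{Sec3}

\subsection{Numerical ranks}

In Sections 3.1--3.4 and in the proof of Theorem~\ref{main}, we have $L\ge K$ and $n\le e^L$. Here $K$ is a large constant that is fixed at the end of the respective proof. The constants $C,c$ never depend on $K$, so we may assume $C\le L$.

We call a quantity \emph{negligible}, and denote it by $\eta$, if it is at most $\exp((C-cK)L)$. It remains negligible when we multiply it by $e^{CL}$ or take its square root. For large $K$, it is smaller than any prescribed power of $e^{-L}$. Note that $\exp(-cL^2)$ is negligible. A matrix has \emph{numerical rank} at most $m$ if $\rank_\eta\le m$ for some negligible $\eta$.

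\begin{lemma}\label{ranks}\leavevmode
\begin{enumerate}
\item We have $\rank_\eps\bM\le m$ if and only if $\|\bM u\|\le\eps\|u\|$ on a subspace of codimension at most $m$. Under sums of matrices, ranks and tolerances add. Multiplication by a matrix multiplies the tolerance by its norm.
\item If $I\subseteq Q(z,R)$ and $\operatorname{dist}_\infty(I,J)\ge\delta>0$, then $\rank_{a\eps}(\bM|_{I\times J})\le a\hr_\eps(\bM)$, where $a=\lceil4R/\delta\rceil^d$.
\item Let $\rank(\bA\bS-\bI)\le m$ and $\|\boldsymbol\Delta\|\|\bS\|\le\frac12$. Then $\tilde\bS:=\bS(\bI+\boldsymbol\Delta\bS)^{-1}$ satisfies
\[
\rank\big((\bA+\boldsymbol\Delta)\tilde\bS-\bI\big)\le m,\qquad\|\tilde\bS\|\le2\|\bS\|,\qquad\|\tilde\bS-\bS\|\le2\|\bS\|^2\|\boldsymbol\Delta\|.
\]
\item Let $\bA$ be symmetric with spectrum in $[e^{-L},e^L]$, and let $\hr_\eps((\bA_Y)^{-1})\le r$ for all index sets $Y$. Then every Schur complement $\boldsymbol\Sigma$ of $\bA$, including $\bA$ itself, satisfies $\hr_{\exp(2L)\eps}(\boldsymbol\Sigma)\le r$.
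\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) is the min-max principle. For (2), cover $Q(z,R)$ by $a$ cubes $Q(z',\delta/4)$. If such a cube meets $I$, then $Q(z',\delta/2)$ does not meet $J$. Item (3) follows from the identity $(\bA+\boldsymbol\Delta)\tilde\bS-\bI=(\bA\bS-\bI)(\bI+\boldsymbol\Delta\bS)^{-1}$ and a Neumann series.

For (4), let $P$ be the set of eliminated indices, let $(I,J)$ be a separated pair among the others, and put $\bM:=(\bA_{P\cup I\cup J})^{-1}$. Then $\bM_{I\cup J}$ is the inverse of $\boldsymbol\Sigma_{I\cup J}$. Hence $\boldsymbol\Sigma|_{I\times J}=-\boldsymbol\Sigma_I\,\bM|_{I\times J}\,(\bM_J)^{-1}$, and both outer factors have norm at most $e^L$.
\end{proof}

\subsection{The cut-off functions}

The bump $\beta$ obeys the Gevrey bounds $\|\beta^{(j)}\|_\infty\le C^{j+1}j!^2$. So do the functions $\omega_1(x)e^{v\cdot x}$, uniformly for $|v|\le32$. Integration by parts bounds their Fourier transforms by $C\exp(-c\sqrt{|\xi|})$. Poisson summation then gives
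\begin{equation}\label{decay}
\Big|\sum_{x\in\Z^d}\omega_R(x)e^{v\cdot x}e^{-i\xi\cdot x}\Big|\le CR^d\exp\big(-c\sqrt{R|\xi|}\big)
\qquad(R\ge1,\ \xi\in\Tor,\ v\in\R^d,\ |v|\le32/R).
\end{equation}
Likewise, every translate $\chi$ of $\chi_{a,\delta}$ has a representation
\begin{equation}\label{chi}
\chi(x)=\int_{\R^d}\kappa(\zeta)e^{i\zeta\cdot x}\,d\zeta,\qquad
|\kappa(\zeta)|\le C\prod_{i=1}^d\min\{a,|\zeta_i|^{-1}\}\exp\big(-c\sqrt{\delta|\zeta_i|}\big).
\end{equation}

\begin{lemma}\label{hadamard}
Let the rows and columns of $\bM$ be indexed by subsets of $Q_{8R}$. Assume that $\|\bM\|\le e^{CL}$ and that $\bM$ has numerical rank at most $m$. Then $(\omega_R(x-y)\bM_{xy})_{x,y}$ has numerical rank at most $L^Cm$.
\end{lemma}

\begin{proof}
Expand $\omega_R$ into its Fourier series on $Q_{16R}$. The coefficients satisfy $|a_j|\le C\exp(-c\sqrt{|j|})$. The matrix in question equals $\sum_{j\in\Z^d}a_j\boldsymbol D_j\bM\boldsymbol D_j'$ with unitary diagonal matrices $\boldsymbol D_j,\boldsymbol D_j'$. The terms with $|j|>L^5$ have negligible sum.
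\end{proof}

\begin{lemma}\label{few}
Let $1\le R\le e^{2L}$, and let $E\subseteq\Tor$ be covered by $m$ cubes of side $1/R$. Among the sequences supported in $Q(z,R)$, there is a subspace of codimension at most $L^Cm$ on which $\sup_E|\hat u|\le\eta\|u\|$.
\end{lemma}

\begin{proof}
Put $p=\lceil L^2\rceil$. For each of the $m$ centers $\xi_j$ and all $|\alpha|<p$, require $\sum_xu(x)(x-z)^\alpha e^{-i\xi_j\cdot x}=0$. Taylor expansion of $e^{-i(\xi-\xi_j)\cdot(x-z)}$ gives $|\hat u|\le C^p\|u\|_{\ell^1}/p!$ on $E$. Finally, $\|u\|_{\ell^1}\le e^{CL}\|u\|$.
\end{proof}

The next lemma is a simple inequality of Ingham type \cite{Ing}. We write $\|u\|_Q$ for the norm in $\ell^2(Q\cap\Z^d)$.

\begin{lemma}\label{ingham}
There are $C_0\ge1$ and $c_1\in(0,1)$ with the following property. Let $R\ge2$, and let $\zeta_j\in\C^d$ satisfy $|\operatorname{Im}\zeta_j|\le2/R$. Assume that their real parts have mutual distances at least $C_0/R$ in $\Tor$. Then $u(x)=\sum_jy_je^{i\zeta_j\cdot x}$ satisfies
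\[
\|u\|_{Q_R}\ge c_1\|y\|,\qquad\|u\|_{Q_R}\ge c_1\|u\|_{Q_{8R}} .
\]
\end{lemma}

\begin{proof}
Consider the Gram matrices of the exponentials for the weights $\omega_{R/2}$ and $\omega_{8R}$. Their diagonal entries lie between $cR^d$ and $CR^d$. By \eqref{decay} and the separation, the off-diagonal absolute row sums are at most half the diagonal entries if $C_0$ is large. Gershgorin's theorem gives $\|u\|_{Q_R}^2\ge cR^d\|y\|^2$ and $\|u\|^2_{Q_{8R}}\le CR^d\|y\|^2$.
\end{proof}

We fix $c_0:=c_1/2$. The lemma also shows that the number of such $\zeta_j$ is at most $CR^d$.

\subsection{From the symbol to arbitrary subsets}

For $f>0$, we write $\|u\|_f:=\|f^{1/2}\hat u\|_{L^2}$ for the energy norm. The following lemma takes the place of the differential equation.

\begin{lemma}\label{commutator}
Let $f$ be continuous on $\Tor$ with $e^{-L}\le f\le e^L$. Let $\rho\ge1$, and let $E$ be a union of $m$ closed cubes of side $1/\rho$. Assume that outside $E$ the function $f$ is $C^1$ with $|\nabla f|\le\rho f$. Let $\chi$ be a translate of $\chi_{a,\delta}$, where $\delta=L^7\rho$ and $\delta\le a\le\min\{L^2\delta,4e^L\}$. Then there is a subspace $W\subseteq\ell^2(\Z^d)$ of codimension at most $L^Cm$ such that
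\begin{equation}\label{comm}
|\langle(\bT_f\chi-\chi\bT_f)u,v\rangle|\le\tfrac12\|u\|_f\|v\|_f\qquad(u\in W,\ v\in\ell^2(\Z^d)).
\end{equation}
\end{lemma}

\begin{proof}
Put $w:=\bT_f(\chi u)-\chi\bT_fu$. By the Cauchy--Schwarz inequality, it suffices to prove $\|f^{-1/2}\hat w\|_{L^2}\le\frac12\|u\|_f$. Let $\tau:=L^5/\delta=L^{-2}/\rho$, and let $E^+$ be the closed $\tau$-neighborhood of $E$.

The set $E^+$ can be covered by $L^Cm$ cubes of side $1/(2a)$. Both $\chi u$ and $\chi\bT_fu$ are supported in a cube $Q(z,2a)$. Let $W$ consist of those $u$ for which both sequences lie in the subspace of Lemma~\ref{few}. For $u\in W$, we then have $|\hat w|\le\eta\|u\|$ on $E^+$.

On the complement of $E^+$ we use \eqref{chi}, which gives
\[
\hat w(\xi)=\int_{\R^d}\kappa(\zeta)\big(f(\xi)-f(\xi-\zeta)\big)\hat u(\xi-\zeta)\,d\zeta .
\]
Moreover, $\int|\kappa|\le C(1+\ln(a/\delta))^d\le L$, and $\int_{|\zeta|>\tau}|\kappa|$ is negligible. If $\xi\notin E^+$ and $|\zeta|\le\tau$, then the segment from $\xi$ to $\xi-\zeta$ avoids $E$. Along it, $\ln f$ changes by at most $\rho\tau=L^{-2}$, so that
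\[
|f(\xi)-f(\xi-\zeta)|\le2L^{-2}\sqrt{f(\xi)f(\xi-\zeta)} .
\]
Minkowski's integral inequality yields $\|f^{-1/2}\hat w\|_{L^2}\le2L^{-1}\|u\|_f+\eta\|u\|$ for $u\in W$. Since $\|u\|\le e^{L/2}\|u\|_f$, the claim follows.
\end{proof}

If $u$ and $v$ are supported in a set $X$, then both sides of \eqref{comm} involve only the submatrix $(\bT_f)_X$. This is why the geometry of $X$ plays no role in the next theorem.

\begin{theorem}\label{upper}
There is a constant $K_1=K_1(d)$ with the following property. Let $L\ge K_1$, $n\le e^L$, $m\ge1$ and $\eps=e^{-K_1L}$. Let $f\in C^1(\Tor)$ be real with $|f|\le e^L$, and let $\bA,\bS$ be matrices indexed by $X\subseteq G$ with $\|\bS\|\le e^L$. Assume:
\begin{enumerate}
\item the set $\{f<e^{-L}\}$ can be covered by $m$ cubes of side $1/n$;
\item for every $\rho\in[1,n]$, the set $E_\rho(f)$ can be covered by $m$ cubes of side $1/\rho$;
\item the numbers $\rank_\eps(\bA-(\bT_f)_X)$, $\hr_\eps(\bA)$ and $\rank(\bA\bS-\bI)$ are at most $m$.
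\end{enumerate}
Then $\hr_{\exp(-L)}(\bS)\le L^Cm$.
\end{theorem}

\begin{proof}
In this proof, $K_1$ plays the role of $K$.

\emph{Step 1: A positive symbol.} Put $g:=\max\{f,e^{-L}\}$ and $\bA_+:=(\bT_g)_X$. The spectrum of $\bA_+$ lies in $[e^{-L},e^L]$. By (1) and Lemma~\ref{few} with $R=n$, the matrix $(\bT_{g-f})_X$ has numerical rank at most $L^Cm$. By (3), the same then holds for $\bA_+-\bA$, for the separated blocks of $\bA_+$, and for
\[
\bS-\bA_+^{-1}=\bA_+^{-1}\big((\bA_+-\bA)\bS+(\bA\bS-\bI)\big).
\]
It remains to bound the ranks of the separated blocks of $\bA_+^{-1}$ at tolerance $\frac12e^{-L}$.

\emph{Step 2: Nested cubes.} Fix $Q(z,R)$ and the corresponding sets $I,J$. If $R<L^9$, then $\#I\le L^C$. If $R>2n$, then $I$ or $J$ is empty. In the remaining case, put
\[
k:=\lceil5L\rceil,\qquad\delta:=\frac{R}{2k+1},\qquad\rho:=L^{-7}\delta\in[1,n],\qquad
\chi_j:=\chi_{R+2j\delta,\delta}(\cdot-z)\quad(0\le j\le k).
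\]
Then $\chi_0=1$ on $I$, all $\chi_j$ vanish on $J$, and the supports of $\chi_j$ and $1-\chi_{j+1}$ have distance at least $\delta$. By (1) and (2), Lemma~\ref{commutator} applies to $g$ and each $\chi_j$, with $2m$ cubes. Call the resulting subspaces $W_j$. By Lemma~\ref{ranks}(1) and (2), there are also subspaces $W_j'$ of codimension at most $L^Cm$ on which $\|\chi_j\bA_+(1-\chi_{j+1})u\|\le\eta\|u\|$.

\emph{Step 3: A Caccioppoli inequality.} Let $b$ be supported in $J$, and let $u:=\bA_+^{-1}b$, extended by zero outside $X$. We require $\chi_{j+1}u\in W_j$ and $u\in W_j'$ for all $j<k$. These are at most $L^Cm$ linear conditions on $b$. Since $\chi_j\bA_+u=0$ and $\chi_j\chi_{j+1}=\chi_j$, we have
\[
\bA_+(\chi_ju)=(\bA_+\chi_j-\chi_j\bA_+)(\chi_{j+1}u)-\chi_j\bA_+(1-\chi_{j+1})u .
\]
Taking the inner product with $\chi_ju$ and using \eqref{comm}, we obtain
\[
\|\chi_ju\|_g\le\tfrac12\|\chi_{j+1}u\|_g+\eta\|b\| .
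\]
We iterate this inequality and use $\|\chi_ku\|_g\le e^{3L/2}\|b\|$. The result is
\[
\|u|_I\|\le e^{L/2}\|\chi_0u\|_g\le(2^{-k}e^{2L}+\eta)\|b\|\le\tfrac12e^{-L}\|b\| .
\]
Lemma~\ref{ranks}(1) completes the proof.
\end{proof}

\subsection{From the grid to the symbol}

In this subsection, $\bT$ and $r_0$ are as in Theorem~\ref{main}, and $f$ is the symbol of $\bT$. Since $|t|\le e^L$, all $f_R$ and their first two derivatives are bounded by $e^{CL}$. The symbol need not be positive, but the following substitute holds.

\begin{lemma}\label{packet}
Let $1\le R\le n/32$ and $\xi_0\in\Tor$. Then there is $\xi_1$ with $|\xi_1-\xi_0|\le L^5/R$ and $f(\xi_1)\ge\frac12e^{-L}$.
\end{lemma}

\begin{proof}
Let $v(x):=\omega_R(x)e^{i\xi_0\cdot x}$. Differences of points in its support lie in $Q_{n/8}$, so $e^{-L}\|v\|^2\le\langle\bT v,v\rangle=\int f|\hat v|^2$. By \eqref{decay}, the region $|\xi-\xi_0|>L^5/R$ contributes a negligible amount. Since $\|v\|\ge1$, the function $f$ cannot be less than $\frac12e^{-L}$ on the entire remaining region.
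\end{proof}

\begin{theorem}\label{lower}
If $K$ is sufficiently large, then $\nu(\bT)\le L^C(r_0+\rpre(\bT))$.
\end{theorem}

\begin{proof}
Fix $\rho\in[1,n]$. If $\rho<L^9$, then $L^C$ cubes of side $1/\rho$ cover the torus. Otherwise, call the numbers $2^{-j}n/8$, $j\ge0$, \emph{dyadic}, and choose a dyadic $R$ with $\rho L^{-8}\le R<2\rho L^{-8}$. Then $R\ge8$ and $L^7R\le n/32$. It suffices to cover $E_\rho(f)$ by $L^C(r_0+\rpre(\bT))$ cubes of side $1/R$.

\emph{Step 1: Outside few cubes, $f$ is close to $f_R$.} Let $R'$ be dyadic with $R\le R'\le n/16$, and put $g:=f_{2R'}-f_{R'}$. Restrict $\bT_g$ to sequences supported in $Q_{R'/4}$. The entries of this restriction are $t(x-y)(\omega_{2R'}-\omega_{R'})(x-y)$. They vanish unless $x\in Q_{5R'}\setminus Q_{R'/2}$. The corresponding block of $\bT$ is part of a transposed separated block. By Lemma~\ref{hadamard}, the restriction therefore has numerical rank $m\le L^Cr_0$.

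Let $\xi_0,\dots,\xi_m$ have mutual distances at least $4C_0/R'$. By Lemma~\ref{ingham}, the restrictions of the waves $e^{i\xi_j\cdot x}$ to $Q_{R'/4}$ are linearly independent. Hence some combination $u\ne0$ of them, with coefficient vector $y$, satisfies $\|\bT_gu\|\le\eta\|u\|$. We have $\|u\|^2=\sum_j\bar y_j\hat u(\xi_j)$ and $\|y\|_{\ell^1}\le e^{CL}\|u\|$, so $|\hat u(\xi_j)|\ge e^{-CL}\|u\|$ for some $j$. On the other hand,
\[
|g(\xi_j)\hat u(\xi_j)|\le\|\bT_gu\|_{\ell^1}\le(\#G)^{1/2}\|\bT_gu\|\le\eta\|u\| .
\]
Thus $g(\xi_j)$ is negligible. For a suitable negligible $\eta$, a maximal $4C_0/R'$-separated subset of $\{|g|>\eta\}$ consequently has at most $m$ points, and $Cm$ cubes of side $1/R$ cover this set.

Summing over the at most $CL$ values of $R'$, we find that $Z:=\{|f-f_R|>\eta\}$ can be covered by $L^Cr_0$ cubes of side $1/R$. The same holds for its closed $L^5/R$-neighborhood $Z^+$. Outside $Z^+$, the gradient of $f-f_R$ is negligible too. This follows from a difference quotient with step $\sqrt\eta$ and the bound on the second derivatives.

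\emph{Step 2: Complex zeros are rare.} The trigonometric polynomial $f_R$ is an entire function. Let $Y$ be the set of all $\xi\in\Tor\setminus Z^+$ for which $f_R$ has a zero $\zeta\in\C^d$ with $|\zeta-\xi|\le2/R$. Put $r:=\rpre(\bT)$. We claim that $Y$ does not contain $r+1$ points with mutual distances at least $(C_0+4)/R$. It then follows that $Cr$ cubes of side $1/R$ cover $Y$.

Suppose that $\xi_0,\dots,\xi_r$ are such points, with zeros $\zeta_0,\dots,\zeta_r$. For $y\in\C^{r+1}$, set
\[
u(x):=\omega_{4R}(x)\sum_{j=0}^ry_je^{i\zeta_j\cdot x},\qquad b:=\bT u .
\]
Let $x\in Q_{2R}$. The convolution kernel of $\bT_{f_R}$ is supported in $Q_{2R}$, and $\omega_{4R}=1$ on $Q_{4R}$. Hence
\[
(\bT_{f_R}u)(x)=\sum_jy_jf_R(\zeta_j)e^{i\zeta_j\cdot x}=0 .
\]
Moreover, $b(x)=(\bT_fu)(x)$, because $10R\le n/8$. Within distance $L^5/R$ of the points $\xi_j$, the difference $f-f_R$ is negligible. Elsewhere, $|\hat u|\le\eta\|y\|$ by \eqref{decay}. Therefore
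\[
\|b\|_{Q_{2R}}\le\|(f-f_R)\hat u\|_{L^2}\le\eta\|y\| .
\]

Let $\bM$ be a matrix from the definition of $\rpre(\bT)$ for the cube $Q_R$, with separated block $\bM|_{I\times J}$. Then $\|\bM\|\le2e^L$. Since the block has rank at most $r$, we can choose $y\ne0$ with $\bM|_{I\times J}\,b|_J=0$. From $u=\bM b+(\bI-\bM\bT)u$ and Lemma~\ref{ingham}, we get
\[
\|u\|_{Q_R}\le\|\bM\|\,\|b\|_{Q_{2R}}+c_0\|u\|\le\eta\|y\|+\tfrac12\|u\|_{Q_R}.
\]
This contradicts $\|u\|_{Q_R}\ge c_1\|y\|$.

\emph{Step 3: Without zeros, the symbol is not steep.} Let $\xi_0\notin Z^+\cup Y$. On the ball $|\zeta-\xi_0|\le2/R$ in $\C^d=\R^{2d}$, we have $0<|f_R|\le e^{CL}$. Thus $U:=CL-\ln|f_R|$ is a nonnegative harmonic function there. Lemma~\ref{packet}, applied with $L^7R$, and Step~1 provide a real point $\xi_1$ with
\[
|\xi_1-\xi_0|\le L^{-2}/R,\qquad f_R(\xi_1)\ge\tfrac14e^{-L}.
\]
In particular, $U(\xi_1)\le CL$. Harnack's inequality and the interior gradient estimate give $|\nabla U|\le CLR$ on the ball of radius $1/R$. Between $\xi_1$ and $\xi_0$, the function $f_R$ is real and has no zero. We conclude that
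\[
f_R(\xi_0)\ge\tfrac18e^{-L},\qquad|\nabla f_R(\xi_0)|\le CLR\,f_R(\xi_0).
\]
Since $f-f_R$ and its gradient are negligible at $\xi_0$, it follows that $f(\xi_0)>0$ and $|\nabla f(\xi_0)|\le CLR\,f(\xi_0)<\rho f(\xi_0)$. Hence $E_\rho(f)\subseteq Z^+\cup Y$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{main}]
The first inequality in \eqref{three} follows from \eqref{pre}, and the third is Theorem~\ref{lower}. For the second, we may assume $n\ge L^6$, since otherwise $\#G\le L^C$. We need two facts.

First, put $\rho:=n/L^6$, and let $\xi_0$ have distance greater than $1/\rho$ from $E_\rho(f)$. On the ball of radius $1/\rho$ around $\xi_0$, we have $f>0$ and $|\nabla\ln f|\le\rho$. Lemma~\ref{packet} with $R=n/32$ gives $f(\xi_0)\ge\frac12e^{-L-1}\ge e^{-2L}$. Hence $\{f<e^{-2L}\}$ can be covered by $L^C\nu(\bT)$ cubes of side $1/n$.

Second, $\bT-(\bT_f)_G$ has numerical rank at most $L^Cr_0$. To see this, partition $G$ into boundedly many sets $I_j\subseteq Q(z_j,n/32)$. Let $\bM$ agree with $\bT$ on the blocks $I_j\times(G\setminus Q(z_j,n/16))$ and vanish elsewhere. Then $\|\bM\|\le Ce^L$, and $\bM$ has numerical rank at most $Cr_0$. All discarded entries have $|x-y|_\infty<n/8$. The entries of $\bT-(\bT_f)_G$ are therefore $(1-\omega_{n/8}(x-y))\bM_{xy}$, and Lemma~\ref{hadamard} applies.

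Now fix $C_1\ge2$ with $|f|\le e^{C_1L}$. Choose $K\ge K_1$ so large that $e^{-KL}$ and the negligible tolerance in the second fact are at most $e^{-K_1C_1L}$. Theorem~\ref{upper} applies with $C_1L$ in place of $L$, with $\bA=\bT_X$, $\bS=(\bT_X)^{-1}$ and $m=L^C(r_0+\nu(\bT))$. This proves the second inequality.
\end{proof}

To treat arbitrary points, we move them onto a fine grid.

\begin{lemma}\label{round}
Let $|\phi(x)-\phi(y)|\le H|x-y|^\gamma$ on $Q_2$, and let $\rank((\bA+\mu\bI)\bS-\bI)\le m$. For $\eps>0$, put
\[
\ell:=\ln\big(8+N+H+\mu+h_{\min}^{-1}+\|\bS\|+\eps^{-1}\big),\qquad\tilde\mu:=\max\{\mu,e^{-4\ell}\}.
\]
Then, with $C=C(d,\gamma)$, there are $n\le e^{C\ell}$, a set $\tilde X\subseteq G$ and a matrix $\tilde\bS$ indexed by $\tilde X$ such that
\[
\|\tilde\bS\|\le2e^\ell,\qquad\rank\big((\bT_n+\tilde\mu\bI)_{\tilde X}\tilde\bS-\bI\big)\le m,\qquad\hr_\eps(\bS)\le1+C\hr_{\eps/C}(\tilde\bS).
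\]
\end{lemma}

\begin{proof}
Move each point to a nearest node of $n^{-1}G$. For a suitable $n\le e^{C\ell}$, the points move by at most $h_{\min}/8$, and $\bA$ changes by at most $e^{-4\ell}$ in norm. Let $\tilde X\subseteq G$ index the new points. Lemma~\ref{ranks}(3), with $\|\boldsymbol\Delta\|\le2e^{-4\ell}$, gives a matrix $\tilde\bS$ with the first two properties and $\|\tilde\bS-\bS\|\le4e^{-2\ell}\le\eps/2$.

Consider a separated pair $(I,J)$ of original points for a cube $Q(z,R)$. If $R<h_{\min}/2$, then $\#I\le1$. Otherwise, after the move, $I$ lies in $Q(z,2R)$ and has distance at least $R/2$ from $J$. Lemma~\ref{ranks}(2) gives the last property.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{kernels}]
The spectrum of $\bT_n+\mu\bI$ lies in $[\mu,1+\phi(0)\#G]$, and its separated blocks are those of $\bT_n$. Thus Theorem~\ref{main} applies for all $L\ge C\ln(8+n/\mu)$, and either of (2) and (3) gives $r_0\le L^C$. The third inequality in \eqref{three} shows that (2) implies (3). The second, together with Lemma~\ref{round} for $m=0$, shows that (3) implies (1). Finally, apply (1) to all subsets of $n^{-1}G$. Then \eqref{pre} and Lemma~\ref{ranks}(4) give (2).
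\end{proof}

\subsection{Radial basis functions (proofs)}

In this subsection, $\varphi$ is as in Theorem~\ref{radial}, and constants may depend on $d,\sigma,\gamma,q$. Put $\Psi(y):=\varphi(|y|)-\varphi(0)$ for $y\in\R^{d+1}$. We use the classical fact that the distributional Fourier transform of a continuous, conditionally positive definite function is a nonnegative measure away from the origin \cite[Theorem~2.1]{MN}.

\begin{lemma}\label{markov}
Away from the origin, $\hat\Psi(\xi)=g(|\xi|)$ with a smooth function $g\ge0$. For $s\ge1$, we have $g(s)+s|g'(s)|\le CC_\varphi s^{-d-1-\gamma}$. Moreover, for $s\ge1$ and all $p\in\mathbb N$,
\begin{equation}\label{onesided}
s|g'(s)|\le Cp^4\Big(\int_0^1g(e^us)\,du+C_\varphi2^{-p}s^{-d-1-\gamma}\Big).
\end{equation}
\end{lemma}

\begin{proof}
For complex $u$ with $|u|\le2u_0$, where $u_0\in(0,1)$ is a small constant, set $\Psi_u(y):=\varphi(e^{-u}|y|)-\varphi(0)$. By \eqref{sector} and Cauchy's estimates,
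\[
|\partial^\alpha\Psi_u(y)|\le C_\alpha C_\varphi|y|^{\gamma-|\alpha|}(1+|y|)^q .
\]
Split $\Psi_u$ by a smooth dyadic partition of unity, and fix an integer $a>d+2+q$. Integration by parts bounds the Fourier transform of the piece at $|y|\sim2^j$ by
\[
CC_\varphi\,2^{j(d+1+\gamma)}(1+2^j)^q(1+2^j|\xi|)^{-a}.
\]
The sum over $j\in\Z$ converges locally uniformly for $\xi\ne0$. It is holomorphic in $u$, and it is bounded by $CC_\varphi|\xi|^{-d-1-\gamma}$ for $|\xi|\ge1$. For real $u$, it equals $e^{(d+1)u}g(e^u|\xi|)$. Hence $g$ is smooth, and it is nonnegative by the fact quoted above. For $s\ge1$, the function $V(u):=g(e^us)$ extends holomorphically to $|u|\le2u_0$, with bound $CC_\varphi s^{-d-1-\gamma}$. This proves the first estimate.

Let $P$ be the Taylor polynomial of $V$ of degree $p$ at $0$. On $[0,u_0]$, we have $|V-P|\le CC_\varphi2^{-p}s^{-d-1-\gamma}$. Markov's inequality states that $\|P'\|_\infty\le2p^2u_0^{-1}\|P\|_\infty$ on this interval. Applying it to $P$ and to its antiderivative, we get
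\[
s|g'(s)|=|P'(0)|\le Cp^4\int_0^{u_0}|P(u)|\,du .
\]
Since $V\ge0$ on $[0,1]$, this gives \eqref{onesided}.
\end{proof}

The bound \eqref{onesided} controls $g'(s)$ by the values of $g$ to the right of $s$, but not by $g(s)$. Restricting the kernel to a hyperplane averages $g$ over just those values, and this is where the extra dimension enters. Fix a smooth function $\vartheta:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Set
\[
F(a):=\frac1{2\pi}\int_\R(\vartheta g)\big(\sqrt{a^2+\tau^2}\big)\,d\tau=\frac1\pi\int_a^\infty\frac{s\,(\vartheta g)(s)}{\sqrt{s^2-a^2}}\,ds\ \ge0 .
\]
By Lemma~\ref{markov}, $F(|\cdot|)\in C^1(\R^d)$ and $F(a)+|F'(a)|\le CC_\varphi(1+a)^{-d-\gamma}$.

\begin{lemma}\label{abel}
For $a\ge2$ and $p\in\mathbb N$, we have $a|F'(a)|\le Cp^4\big(F(a)+C_\varphi2^{-p}a^{-d-\gamma}\big)$.
\end{lemma}

\begin{proof}
In this range, $\vartheta=1$ in all integrals. With $s=\sqrt{a^2+\tau^2}$, estimate \eqref{onesided} gives
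\[
a|F'(a)|\le\frac1{2\pi}\int_\R s|g'(s)|\,d\tau\le Cp^4\Big(\int_0^1e^{-u}F(e^ua)\,du+C_\varphi2^{-p}a^{-d-\gamma}\Big).
\]
The last integral is at most $a^{-1}\int_a^{ea}F$. We use the second formula for $F$, Fubini's theorem and $\arcsin x\le\pi x/2$ to obtain
\[
\frac1a\int_a^{ea}F\le\frac1{\pi a}\int_a^\infty g(s)\,s\arcsin\big(\min\{1,ea/s\}\big)\,ds\le\frac e2\int_a^\infty g(s)\,ds\le\frac{e\pi}2F(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{radial}]
By \eqref{system}, the matrix $(\bA+\mu\bI)\bS_{11}-\bI=-\bB^T\bS_{21}$ has rank at most $N_{\min}$. By Definition~\ref{smooth}, $\phi$ is H\"older continuous on $Q_2$ with constant $H=CC_\varphi$. Let $\ell,\tilde\mu,n,\tilde X,\tilde\bS$ be given by Lemma~\ref{round}. We verify the assumptions of Theorem~\ref{upper} for $\tilde\bA:=(\bT_n+\tilde\mu\bI)_{\tilde X}$, for $\tilde\bS$ and for
\[
f(\xi):=\tilde\mu+n^d\sum_{l\in\Z^d}F\big(n|\xi+2\pi l|\big).
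\]
We take $L=C_2\ell$, with a constant $C_2$ so large that $L\ge K_1$, that $e^{-L}\le f\le e^L$, and that $n$, $\|\tilde\bS\|$ and $C/\eps$ are at most $e^L$. Assumption (1) is then void.

Let $\xi\in[-\pi,\pi]^d$ with $|\xi|\ge2/n$. Then $|\xi+2\pi l|\ge|\xi|$ for all $l$, so Lemma~\ref{abel} applies to every term. Choosing $p\le C\ell$ with $C_\varphi n^d2^{-p}\le\tilde\mu$, we find
\[
|\xi|\,|\nabla f(\xi)|\le Cp^4\big(f(\xi)+C_\varphi n^d2^{-p}\big)\le C\ell^4f(\xi).
\]
For $\rho\le n$, the set $E_\rho(f)$ thus lies in a ball of radius $C\ell^4/\rho$. This proves assumption (2) with $C\ell^{4d}$ cubes.

Let $\psi$ be the Schwartz function on $\R^{d+1}$ with $\hat\psi=1-\vartheta(|\cdot|)$. The restriction of $\Psi-\Psi*\psi$ to $\R^d\times\{0\}$ has Fourier transform $F(|\cdot|)$. By periodization, the entries of $\tilde\bA-(\bT_f)_{\tilde X}$ are
\[
\varphi(0)+(\Psi*\psi)\big((x-y)/n,\,0\big).
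\]
Since $\hat\psi$ is smooth and compactly supported, $\int(1+|y|)^{q+1}|\partial^\alpha\psi|\le C^{|\alpha|+1}$. Hence $|\partial^\alpha(\Psi*\psi)|\le C_\varphi C^{|\alpha|+1}$ on $Q_2\times\{0\}$. Taylor expansion of degree $CL$ approximates the matrix with error $e^{-K_1L}$ and rank at most $CL^d$. Together with \eqref{forward} and Lemma~\ref{round}, this proves assumption (3) with $m=N_{\min}+CL^d$.

Theorem~\ref{upper} now gives $\hr_{\eps/C}(\tilde\bS)\le(1+N_{\min})\ell^C$, and Lemma~\ref{round} transfers this bound to $\bS_{11}$.
\end{proof}

\section{An example with large ranks}\label{Sec4}

The Fourier transform in Theorem~\ref{example} almost vanishes on a geometric sequence of spheres. On a grid, aliasing fills in the near-zeros at high frequencies. The largest sphere that survives determines the rank. In this section, constants may depend on $d$ and $k$, the symbol $\asymp$ denotes equality up to such constants, and $n$ is large.

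\begin{proof}[Proof of Theorem~\ref{example}]
\emph{Step 1: The kernel.} Since $\hat\phi$ is radial, positive and integrable, $\phi$ is radial and positive definite. Moreover, $\hat\phi$ is a linear combination of the functions $w^{-z}$ with $z\in\{k,\,k\pm2i,\,k+1\}$. From $w^{-z}=\Gamma(z)^{-1}\int_0^\infty\tau^{z-1}e^{-\tau w}\,d\tau$, their inverse Fourier transforms are
\[
\frac{(4\pi)^{-d/2}}{\Gamma(z)}\int_0^\infty\tau^{z-d/2-1}e^{-\tau-r^2/(4\tau)}\,d\tau,\qquad r=|x| .
\]
These are holomorphic for $|\arg r|<\pi/4$. We have $k-d/2\ge\frac12$, and $|1-e^{-v}|\le2|v|^{1/4}$ for $\operatorname{Re}v\ge0$. Thus \eqref{sector} holds with $\gamma=\frac12$ and $q=0$. The formula also shows that $\psi:=(1-\omega_{1/8})\phi$ is a Schwartz function.

The matrix $\bT_n$ is a section of the convolution operator with multiplier $n^d\sum_l\hat\phi(n(\xi+2\pi l))$. Its spectrum therefore lies in $[cn^{d-2k-2},Cn^d]$.

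\emph{Step 2: The symbol.} By Poisson summation, the symbol of $\bT_n$ satisfies
\[
n^{-d}f(\xi)=\sum_{l\in\Z^d}(\hat\phi-\hat\psi)\big(n(\xi+2\pi l)\big).
\]
Let $\xi\in[-\pi,\pi]^d$ with $n|\xi|\ge C_3$, where $C_3$ is large. Since $\hat\psi$ decays rapidly, each term is comparable to the corresponding value of $\hat\phi$.

The sum over $l\ne0$ and its gradient are at most $Cn^{-2k}$. This sum is also at least $cn^{-2k}$. Indeed, for a large fixed $l_0$, the values of $\ln w$ at $l=l_0e_1$ and $l=2l_0e_1$ differ by a number in $[1,2]$, so their sines cannot both be small.

From now on, write $w=1+n^2|\xi|^2$ and
\[
D(\xi):=|\sin(\ln w)|+w^{-1/2}+|\xi|^k .
\]
We add the term $l=0$ and use $n^{-2k}\asymp w^{-k}|\xi|^{2k}$. This gives
\begin{equation}\label{size}
f(\xi)\asymp n^dw^{-k}D(\xi)^2,\qquad|\nabla f(\xi)|\le Cn^dw^{-k}D(\xi)/|\xi| .
\end{equation}

\emph{Step 3: The steep set.} We claim that
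\begin{equation}\label{count}
\nu(\bT_n)\asymp n^{(d-1)k/(k+1)}\asymp N^\theta .
\end{equation}
The spheres $\Sigma_j:=\{\xi:\ln w=j\pi\}$, $j\ge1$, have geometrically growing radii. For $n|\xi|\ge C_3$, the distance from $\xi$ to the nearest one is comparable to $|\xi|\,|\sin(\ln w)|$.

Let $1\le\rho\le n$. By \eqref{size}, a point $\xi\in E_\rho(f)$ satisfies $|\xi|\le C_3/n$ or $|\xi|D(\xi)\le C/\rho$. In the second case, it lies within distance $C/\rho$ of a sphere $\Sigma_j$ whose radius is at most $C\rho^{-1/(k+1)}$. Summing a geometric series, we can cover $E_\rho(f)$ by $C\rho^{(d-1)k/(k+1)}$ cubes of side $1/\rho$. This is the upper bound in \eqref{count}.

For the lower bound, choose $\Sigma_j$ with radius $s\asymp n^{-1/(k+1)}$, so that $s^k\asymp1/(ns)$. On this sphere, $D\le C/(ns)$. On the sphere of radius $s+a_0/n$, where $a_0\ge1$ is fixed, we have $D\ge ca_0/(ns)$ for large $n$. By \eqref{size}, we can choose the constant $a_0$ so that $f$ grows by a factor greater than $e$ along every radial segment between the two spheres. Each such segment must then meet $E_\rho(f)$ for $\rho=n/a_0$. A cube of side $1/\rho$ that meets the shell subtends a solid angle of at most $C(\rho s)^{1-d}$. Hence at least $c(ns)^{d-1}$ cubes are needed, which proves \eqref{count}.

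\emph{Step 4: Conclusion.} We apply Theorem~\ref{main}, noting that $r_0\le L^C$ by \eqref{forward}. With $L=C\ln N$, the third inequality in \eqref{three} and \eqref{count} give the lower bound on $\rpre(\bT_n)$. With $L=C\ln(N/\eps)$, the second inequality and \eqref{count} give the upper bound.
\end{proof}

\end{document}
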